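# Error Feedback Without a Convergence Analysis: A Short Proof of Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Error feedback (EF) stores the part of an update that compression discards and transmits it later. Liang et al. (NeurIPS 2026) bounded the generalization gaps of single-node EF-SGD and DiLoCo-EF for nonnegative, smooth, convex losses. Their proof combines a coupling of two compressed runs with a Lyapunov analysis of the optimization error. We give one short proof for both algorithms that uses neither. The generalization bounds need the training loss only up to a constant factor, and this follows from a single inequality in which the loss absorbs sampling noise, local drift, and the buffers. Stability follows from a pathwise comparison with one uncompressed run that omits an example. We recover both stability theorems and both generalization theorems over their full stepsize ranges, including the explicit constant 32. The bounded-variance and bounded-heterogeneity assumptions are no longer needed, and the bounds control the absolute value of the expected gap.

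## 1 Introduction

Distributed training saves bandwidth by sending smaller messages and by sending them less often. Error feedback supports the first strategy by keeping compression residuals in a buffer [2]. DiLoCo implements the second through local steps and a separate server stepsize [3]. Their combination is called DiLoCo-EF.

Most analyses of EF concern the training objective [4, 5, 6]. Liang et al. [1] established guarantees on unseen data. Their main result bounds the generalization gap of DiLoCo-EF with a compression term that decays with the horizon [1, Theorem 4.15]. A companion result treats a single node [1, Theorem 4.13]. We know of no other proof of these bounds.

That proof has two long parts. The first couples two runs, each with its own buffers, and solves a recursion for their mean squared distance. The resulting bound involves the gradient energy along the trajectory. The second part controls this energy by proving that the empirical risk converges to its minimum, which requires separate estimates for noise, heterogeneity, and drift.

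*How much of this analysis does the generalization bound need?*

The bounds in [1] already carry the optimal risk $F(x^\star)$ in their prefactors. It is therefore enough to bound the training loss by a constant multiple of $F(x^\star)$ plus an initialization term. Every error term in the elementary regret inequality is a small multiple of the gradient energy, and hence of the training loss itself. Moving these terms to the left gives the required bound. For stability, we delete one example and switch off compression. This reference run has no buffers and is the same for both neighboring datasets. Table 1 compares the two proofs.

- **One reference run gives stability** (Section 4.2). A pathwise estimate proves [1, Theorems 4.9 and 4.11] together. Expectations are taken only after the recursion is solved.
- **Self-bounding replaces the convergence analysis** (Section 4.3). One scalar inequality yields [1, Theorems 4.13 and 4.15] with smaller prefactors and two fewer assumptions.
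- **The excess-risk rates follow from the same bound** (Corollary 4.10). We recover both interpolation rates of [1]. A different stepsize gives $O(T^{-2/3}+(MN)^{-1})$ at fixed compression, for $T$ rounds and $MN$ examples.

**Table 1: Ingredients of the two proofs.**

| Step | Liang et al. [1] | This paper |
|---|---|---|
| Training loss | Two Lyapunov analyses; drift and risk-transfer lemmas | One absorption, (11) |
| Coupling | Two compressed runs; one proof per algorithm | One uncompressed reference run |
| Recursion | Mixed moments and absorption of a running maximum | Pathwise induction, (9) |
| Stability to gap | Optimization over a free parameter | Triangle inequality |
| Variance and heterogeneity bounds | Assumed | Not used |

## 2 Related work

**Compression and error feedback.** The virtual iterate and the bound on buffer energy are standard in EF theory [4, 5, 6] and belong to perturbed-iterate analysis [7]. Recent work gives tight optimization rates under strong convexity [8], and a modified feedback rule has been studied through uniform stability [9]. We retain three ideas from [1]: skipping the local steps that draw the replaced example, using co-coercivity of a whole round, and completing the square against the buffer. There, the skipping is restarted in every round, whereas here it defines a complete uncompressed trajectory. Co-coercivity of a round [1, Lemma D.9] is an instance of the composition rule for averaged operators [10]. We prove each of these facts where it is needed.

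**Stability and generalization.** Stability arguments [11] were applied to SGD by Hardt et al. [12]. Lei and Ying [13] introduced on-average model stability and combined it with self-bounding gradients. Absorbing gradient energy into the loss is the classical route to optimistic rates [14]. Our observation is that the same step also absorbs the EF buffers and local drift, accurately enough for the bounds of [1]. Replacing an example by the zero loss follows Schliserman and Koren [15], who study uncompressed methods. Centering the sampling indicators follows Lei et al. [16] and [1]. Lemma A.1 and the type of induction behind (9) also appear in [1, Appendix E.4], in the analysis of training without EF.

## 3 Preliminaries

We use the setting of [1] and treat the single node as a special case of the distributed algorithm.

### 3.1 Problem formulation

The dataset $\mathcal S$ consists of independent examples $\xi_{n,m}\sim\mathcal D_m$, where $m\in[M]$ indexes workers and $n\in[N]$ indexes their examples. For a loss $f(x;\xi)$ on $\mathbb R^d$, set

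$$
F(x)=\frac1M\sum_m\mathbb E_{\xi\sim\mathcal D_m}f(x;\xi),\qquad F_{\mathcal S}(x)=\frac1{MN}\sum_{m,n}f(x;\xi_{n,m}).
$$

The initial point $x_0$ is independent of the data. As in [1], the risk bounds assume a minimizer $x^\star$ of $F$ with finite risk and a measurable minimizer $x^\star_{\mathcal S}$ of $F_{\mathcal S}$ with

$$
D^2:=\mathbb E\|x_0-x^\star_{\mathcal S}\|^2<\infty .
$$

Note that $\mathbb EF_{\mathcal S}(x^\star_{\mathcal S})\le\mathbb EF_{\mathcal S}(x^\star)=F(x^\star)$.

### 3.2 Algorithm

**Definition 3.1** (Compressor). For $0<\alpha\le1$, a random map $\mathcal C$ is $\alpha$-approximate if $\mathbb E\|v-\mathcal C(v)\|^2\le(1-\alpha)\|v\|^2$ for all $v$. We write $b_\alpha=(1-\alpha)/(1-\sqrt{1-\alpha})^2$.

DiLoCo-EF uses such a compressor, a local stepsize $\eta_l>0$, an outer stepsize $\eta>0$, and initial buffers $e_0^{(m)}=0$. In round $0\le t<T$, worker $m$ starts from $x^{(m)}_{t,0}=x_t$. At each step $0\le h<H$, it draws $i^{(m)}_{t,h}$ uniformly from $[N]$ and computes

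$$
f^{(m)}_{t,h}=f(\cdot\,;\xi_{i^{(m)}_{t,h},m}),\qquad g^{(m)}_{t,h}=\nabla f^{(m)}_{t,h}(x^{(m)}_{t,h}),\qquad x^{(m)}_{t,h+1}=x^{(m)}_{t,h}-\eta_l g^{(m)}_{t,h}.
$$

With $\Delta_t^{(m)}=\eta_l\sum_hg^{(m)}_{t,h}$, the round ends with

$$
u_t^{(m)}=\mathcal C(\Delta_t^{(m)}+e_t^{(m)}),\qquad e_{t+1}^{(m)}=\Delta_t^{(m)}+e_t^{(m)}-u_t^{(m)},\qquad x_{t+1}=x_t-\frac\eta M\sum_mu_t^{(m)}.
$$

The indices are independent of one another and of the data and past. Compression calls use fresh randomness. The output is $\bar x_T=T^{-1}\sum_{t<T}x_t$.

Define the effective stepsize, the scaled mean buffer, and the mean gradient by

$$
\tau=\eta\eta_lH,\qquad p_t=\frac\eta M\sum_me_t^{(m)},\qquad\bar g_t=\frac1{MH}\sum_{m,h}g^{(m)}_{t,h}.
$$

The messages cancel in the update of the virtual iterate $\hat x_t=x_t-p_t$, leaving

$$
\hat x_{t+1}=\hat x_t-\tau\bar g_t,\qquad\hat x_0=x_0. \tag{1}
$$

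Single-node EF-SGD with stepsize $\tau$ is the case $M=H=\eta=1$ and $\eta_l=\tau$.

### 3.3 Stability and generalization

**Definition 3.2** (Gap and on-average model stability [13]). Let $\mathcal S^{(nm)}$ be obtained from $\mathcal S$ by redrawing $\xi_{n,m}$ independently. With the same algorithmic randomness in both runs, set

$$
\epsilon_{\rm gen}=\mathbb E[F(\bar x_T)-F_{\mathcal S}(\bar x_T)],\qquad\epsilon_{\rm stab}^2=\frac1{MN}\sum_{m,n}\mathbb E\|\bar x_T(\mathcal S)-\bar x_T(\mathcal S^{(nm)})\|^2.
$$

The following is a two-sided, square-root form of [13, Theorem 2(b)].

**Lemma 3.3** (From stability to risk). *If the losses are nonnegative and $L$-smooth and $\mathbb EF_{\mathcal S}(\bar x_T)<\infty$, then*

$$
\Big|\sqrt{\mathbb EF(\bar x_T)}-\sqrt{\mathbb EF_{\mathcal S}(\bar x_T)}\Big|\le\sqrt{L/2}\;\epsilon_{\rm stab}.
$$

## 4 Main results

Section 4.2 bounds stability by gradient energy, and Section 4.3 bounds that energy and derives the generalization results. Appendices A and B contain all proofs. The symbol $\lesssim$ hides a universal constant.

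### 4.1 Assumptions

**Assumption 4.1** (Convexity and smoothness). Each $f(\cdot;\xi)$ is convex and has an $L$-Lipschitz gradient, with $L>0$.

**Assumption 4.2** (Nonnegativity). Each $f(\cdot;\xi)$ is nonnegative.

We take two textbook facts as given [17, Lemma 1.2.3 and Theorem 2.1.5]. An $L$-smooth function satisfies $\phi(y)\le\phi(x)+\langle\nabla\phi(x),y-x\rangle+\frac L2\|y-x\|^2$. If it is also convex, then $V=\nabla\phi$ is *co-coercive*:

$$
\langle x-y,V(x)-V(y)\rangle\ge\tfrac1L\|V(x)-V(y)\|^2. \tag{2}
$$

The bounds use the dimensionless quantities

$$
\beta=L\tau,\qquad\lambda=L\eta_l(H-1),\qquad\theta=\beta(1+2\sqrt{b_\alpha})+2\lambda,
$$

$$
\kappa=\beta\left[\frac{T^2}{(MN)^2}+\frac T{M^2NH}+b_\alpha(\beta T+1)\right]^{1/2}.
$$

### 4.2 Stability analysis

Let $a^{(nm)}_{t,h}=\big(\mathbb E\|\nabla f(x^{(m)}_{t,h};\xi_{n,m})\|^2\big)^{1/2}$. Because the indices are fresh and uniform, the gradient energy satisfies

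$$
G^2:=\frac1{MHT}\sum_{m,t,h}\mathbb E\|g^{(m)}_{t,h}\|^2=\frac1{MNHT}\sum_{m,n,t,h}\big(a^{(nm)}_{t,h}\big)^2. \tag{3}
$$

**Theorem 4.3** (Stability). *Under Assumption 4.1, if $\eta_l\le2/L$ and $\tau\le1/L$, then*

$$
\epsilon_{\rm stab}^2\le\frac{16\eta^2\eta_l^2}{M^3N^3}\sum_{m,n}\Big(\sum_{t,h}a^{(nm)}_{t,h}\Big)^2+16\eta^2\eta_l^2\left[\frac1{M^2N}+b_\alpha H\Big(\beta+\frac1T\Big)\right]HTG^2.
$$

*In particular, $\epsilon_{\rm stab}\le4\kappa G/L$.*

*Remark 4.4 (The earlier stability bounds).* By (3), this is the bound of [1, Theorem 4.11], which assumes the stronger conditions $\eta_l\le1/(8LH)$ and $\tau\le1/(32L)$. For a single node it implies [1, Theorem 4.9], since $L\tau^3+\tau^2/T\le(\sqrt{L\tau^3}+\tau/\sqrt T)^2$. The additional factor $1+(L\tau T)^{-1/2}$ in that theorem is not needed.

### 4.3 Generalization analysis

Define the mean loss seen during training and the risk prefactor by

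$$
\ell=\frac1{MHT}\sum_{m,t,h}\mathbb Ef^{(m)}_{t,h}(x^{(m)}_{t,h}),\qquad\mathcal R=F(x^\star)+\frac{D^2}{2\tau T}.
$$

The next proposition takes the place of the optimization analysis.

**Proposition 4.5** (Training loss). *Under Assumptions 4.1 and 4.2, if $\theta<1$, then*

$$
\ell\le\frac{\mathcal R}{1-\theta},\qquad G^2\le2L\ell,\qquad\mathbb EF_{\mathcal S}(\bar x_T)\le(1+\lambda)^2\ell.
$$

**Theorem 4.6** (Generalization). *Under Assumptions 4.1 and 4.2, if $\eta_l\le2/L$ and $\theta<1$, then*

$$
|\epsilon_{\rm gen}|\le\frac{8\kappa(1+\lambda+2\kappa)}{1-\theta}\,\mathcal R,\qquad\mathbb EF(\bar x_T)\le\frac{(1+\lambda+4\kappa)^2}{1-\theta}\,\mathcal R.
$$

Substituting the stepsizes of [1] gives its two generalization theorems.

**Corollary 4.7** (Single-node EF). *Under Assumptions 4.1 and 4.2, run EF-SGD for $1\le T\le N^2$ steps with stepsize $c/\sqrt T$, where $0<c\le[2L(1+\sqrt{1+2b_\alpha})]^{-1}$. Then*

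$$
|\epsilon_{\rm gen}|\le32Lc\sqrt T\left(F(x^\star)+\frac{D^2}{2c\sqrt T}\right)\left[\frac1{N^2}+\frac1{NT}+b_\alpha\Big(\frac{Lc}{T^{3/2}}+\frac1{T^2}\Big)\right]^{1/2}.
$$

**Corollary 4.8** (DiLoCo-EF). *Under Assumptions 4.1 and 4.2, let $\eta_l=c_l/(H\sqrt T)$ satisfy $\eta_l\le1/(8LH)$ and $\eta\eta_lH\le[32L(1+\sqrt{b_\alpha})]^{-1}$. Then, with $q=L\eta c_l$,*

$$
\begin{aligned}
|\epsilon_{\rm gen}|\le32\left(\sqrt TF(x^\star)+\frac{D^2}{2\eta c_l}\right)\Bigg[&\underbrace{\frac q{MN}+\frac q{M\sqrt{NHT}}+\frac{q^2\sqrt T}{(MN)^2}+\frac{q^2}{M^2NH\sqrt T}}_{\text{full precision}}\\
&+\underbrace{\frac{q\sqrt{b_\alpha}}{T^{3/4}}\sqrt{q+\frac1{\sqrt T}}+\frac{q^2b_\alpha}T\Big(q+\frac1{\sqrt T}\Big)}_{\text{compression}}\Bigg].
\end{aligned}
$$

*Remark 4.9 (The earlier generalization bounds).* The stepsize ranges and square brackets are exactly those of [1, Theorems 4.13 and 4.15]. The prefactors $\mathcal R_{\rm opt}$ and $\widetilde{\mathcal R}_{\rm opt}$ used there are larger than ours. They have four times the $D^2$ term, and they add nonnegative terms involving the variance and heterogeneity bounds. Both theorems therefore follow in full. The restriction $HT\le(MN)^2$ in the distributed theorem is also unnecessary.

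**Corollary 4.10** (Excess risk under interpolation). *Suppose Assumptions 4.1 and 4.2 hold, $F(x^\star)=0$, $\eta_l\le2/L$, and $\theta\le1/2$. Set*

$$
Q=\frac{1+\sqrt{b_\alpha}}T+\frac{b_\alpha^{1/3}}{T^{2/3}}+\frac1{MN},\qquad s=\beta TQ.
$$

*Then $\mathbb EF(\bar x_T)\lesssim(1+s^3)D^2/(\tau T)$. In particular:*

1. *For a single node with $\tau=[4L(1+\sqrt{b_\alpha})\sqrt T]^{-1}$ and $T\le N^2$, the excess risk is $O\big(LD^2(1+\sqrt{b_\alpha})/\sqrt T\big)$.*
2. *In Corollary 4.8, take $\eta=\sqrt{MH}$ with $L,c_l$ fixed and $D$ bounded. If $MH(1+b_\alpha)+b_\alpha^2(MH)^3\lesssim T\lesssim MN^2/H$, the excess risk is $O((MHT)^{-1/2})$.*
3. *If $\tau=1/(8LTQ)$ and $\eta_l\le1/(8LH)$, the excess risk is $O(LD^2Q)$.*

*Remark 4.11 (Scope).* The first two rates are the EF entries of [1, Table 1]. We do not reprove the no-EF comparison or the optimization bounds [1, Proposition 4.7, Theorems C.1 and C.3], and we do not use them. Those optimization bounds carry separate information, such as the $1/M$ reduction of the noise term when $F(x^\star)>0$.

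## 5 Conclusion

The generalization bounds for convex EF training rest on two estimates. The compressed trajectory stays close to an uncompressed one that omits an example, and the training loss absorbs the error terms in its own regret bound. Both estimates cover one node and many workers at once, without variance or heterogeneity assumptions. We leave open whether the $T^{-2/3}$ compression term in Corollary 4.10 is necessary.

## A Technical lemmas

Write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. For families indexed by some or all of $m,t,h$, write

$$
\overline{\mathbb E}=\frac1{MHT}\sum_{m,t,h}\mathbb E,\qquad\|z\|_{\rm av}=\big(\overline{\mathbb E}\|z\|^2\big)^{1/2}.
$$

This is the $L^2$ norm with $(m,t,h)$ also drawn uniformly, so the triangle and Cauchy–Schwarz inequalities apply. In this notation, $G=\|g^{(m)}_{t,h}\|_{\rm av}$.

**Lemma A.1** (Self-bounding). *If $\phi$ is nonnegative and $L$-smooth, then $\|\nabla\phi\|^2\le2L\phi$, and $\sqrt\phi$ is $\sqrt{L/2}$-Lipschitz.*

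*Proof.* Smoothness gives $0\le\phi(x-\nabla\phi(x)/L)\le\phi(x)-\|\nabla\phi(x)\|^2/(2L)$. Hence, for every $\varepsilon>0$, the gradient of $\sqrt{\phi+\varepsilon}$ has norm at most $\sqrt{L/2}$. Let $\varepsilon\to0$. ∎

**Lemma A.2** (Buffer and drift). *If $G<\infty$, then*

$$
\|p_t\|_{\rm av}\le\tau\sqrt{b_\alpha}\,G,\qquad\|x^{(m)}_{t,h}-x_t\|_{\rm av}\le\eta_l(H-1)G.
$$

*Proof.* Put $\rho=\sqrt{1-\alpha}$. We have $\|\Delta^{(m)}_t\|_{\rm av}\le\eta_lHG$, and the buffers are square integrable by induction. Since $e_0^{(m)}=0$, Definition 3.1 gives

$$
\|e^{(m)}_t\|_{\rm av}\le\|e^{(m)}_{t+1}\|_{\rm av}\le\rho\|e^{(m)}_t+\Delta^{(m)}_t\|_{\rm av}\le\rho\|e^{(m)}_t\|_{\rm av}+\rho\eta_lHG.
$$

The first claim follows from $\rho/(1-\rho)=\sqrt{b_\alpha}$ and $\|p_t\|_{\rm av}\le\eta\|e^{(m)}_t\|_{\rm av}$.

For the second, average the bound $\|x^{(m)}_{t,h}-x_t\|^2\le\eta_l^2h\sum_{r<H}\|g^{(m)}_{t,r}\|^2$. The result is $\eta_l^2G^2H(H-1)/2$, and $H(H-1)/2\le(H-1)^2$ for every integer $H\ge1$. ∎

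**Lemma A.3** (Co-coercivity of a round). *Let $\phi_0,\dots,\phi_{H-1}$ be convex and $L$-smooth, and let $0<\eta_l\le2/L$. Starting from $z_0=x$, define*

$$
z_{h+1}=z_h-\eta_l\nabla\phi_h(z_h),\qquad V(x)=\frac{x-z_H}{\eta_lH}.
$$

*Each step is nonexpansive, and $V$ satisfies (2). Any average of such maps also satisfies (2).*

*Proof.* For two starting points $x,x'$, put $v_h=z_h-z_h'$ and $d_h=\nabla\phi_h(z_h)-\nabla\phi_h(z_h')$. Applying (2) to $\nabla\phi_h$ gives

$$
\|v_{h+1}\|^2\le\|v_h\|^2-\eta_l(2/L-\eta_l)\|d_h\|^2,
$$

which proves nonexpansiveness. The mean of the $d_h$ is $\bar d=V(x)-V(x')$. Summing over $h$ and using Jensen's inequality yields

$$
\|v_0-\eta_lH\bar d\|^2\le\|v_0\|^2-\eta_lH(2/L-\eta_l)\|\bar d\|^2.
$$

After expansion, this reads $2\langle v_0,\bar d\rangle\ge(2/L+\eta_l(H-1))\|\bar d\|^2$, which implies (2). Averages inherit (2) by convexity of the squared norm. ∎

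## B Proofs of the main results

### B.1 Proof of Lemma 3.3

Draw $(n,m)$ uniformly and independently of everything else, and set

$$
X=\sqrt{f(\bar x_T(\mathcal S^{(nm)});\xi_{n,m})},\qquad Y=\sqrt{f(\bar x_T(\mathcal S);\xi_{n,m})}.
$$

Then $\mathbb EY^2=\mathbb EF_{\mathcal S}(\bar x_T)$. For each fixed $(n,m)$, the model $\bar x_T(\mathcal S^{(nm)})$ is independent of $\xi_{n,m}$ and has the law of $\bar x_T(\mathcal S)$. Thus $\mathbb EX^2=\mathbb EF(\bar x_T)$. The triangle inequality and Lemma A.1 give

$$
\big|\|X\|_{L^2}-\|Y\|_{L^2}\big|\le\|X-Y\|_{L^2}\le\sqrt{L/2}\,\epsilon_{\rm stab}.\qquad∎
$$

### B.2 Proof of Theorem 4.3

We may assume $G<\infty$, since otherwise the bounds are infinite. Fix $(n,m)$ and write

$$
I_{t,h}=\mathbf 1\{i^{(m)}_{t,h}=n\},\qquad A_{t,h}=\|\nabla f(x^{(m)}_{t,h};\xi_{n,m})\|,\qquad a_{t,h}=\|A_{t,h}\|_{L^2}.
$$

**The reference run.** Keep all sampled indices, but replace the loss at position $(n,m)$ by the zero function. Let $V_t$ be the worker average of the maps in Lemma A.3 for these modified round-$t$ losses. Define

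$$
y_0=x_0,\qquad y_{t+1}=y_t-\tau V_t(y_t),\qquad\bar y_T=\frac1T\sum_{t<T}y_t.
$$

This run never uses position $(n,m)$. The pairs $(\bar x_T(\mathcal S),\bar y_T)$ and $(\bar x_T(\mathcal S^{(nm)}),\bar y_T)$ therefore have the same law, and

$$
\|\bar x_T(\mathcal S)-\bar x_T(\mathcal S^{(nm)})\|_{L^2}\le2\|\bar x_T-\bar y_T\|_{L^2}. \tag{4}
$$

**The omitted example.** Let $w_t=\tau(\bar g_t-V_t(x_t))$. Compare the actual and modified local paths, both started at $x_t$. They differ only on worker $m$. A step with $I_{t,h}=0$ applies the same nonexpansive map to both paths. A step with $I_{t,h}=1$ moves only the actual path, by $\eta_lA_{t,h}$. The endpoints thus differ by at most $\eta_l\sum_hI_{t,h}A_{t,h}$, so

$$
\|w_t\|\le\frac{\eta\eta_l}M\sum_hI_{t,h}A_{t,h}. \tag{5}
$$

Each $A_{t,h}$ is determined before $I_{t,h}$ is drawn. The variables $(I_{t,h}-1/N)A_{t,h}$ are therefore martingale differences, hence orthogonal, with second moments at most $a_{t,h}^2/N$. Splitting $I_{t,h}=1/N+(I_{t,h}-1/N)$ in (5) gives

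$$
\Big\|\sum_t\|w_t\|\Big\|_{L^2}\le\frac{\eta\eta_l}M\left[\frac1N\sum_{t,h}a_{t,h}+\Big(\frac1N\sum_{t,h}a_{t,h}^2\Big)^{1/2}\right]. \tag{6}
$$

**The pathwise comparison.** Put $\delta_t=\hat x_t-y_t$ and $d_t=V_t(x_t)-V_t(y_t)$. By (1),

$$
\delta_0=0,\qquad\delta_{t+1}=\delta_t-\tau d_t-w_t,\qquad x_t-y_t=\delta_t+p_t. \tag{7}
$$

Lemma A.3 gives $\langle\delta_t+p_t,d_t\rangle\ge\|d_t\|^2/L$. Since $\tau^2\le\tau/L$,

$$
\|\delta_t-\tau d_t\|^2\le\|\delta_t\|^2+2\tau\langle p_t,d_t\rangle-\frac\tau L\|d_t\|^2\le\|\delta_t\|^2+\beta\|p_t\|^2. \tag{8}
$$

Hence $\|\delta_{t+1}\|\le(\|\delta_t\|^2+\beta\|p_t\|^2)^{1/2}+\|w_t\|$. The inequality $\sqrt{(u+v)^2+z^2}\le u+\sqrt{v^2+z^2}$, valid for $u\ge0$, now gives by induction

$$
\|\delta_t\|\le\sum_{r<t}\|w_r\|+\Big(\beta\sum_{r<t}\|p_r\|^2\Big)^{1/2}. \tag{9}
$$

Average $x_t-y_t=\delta_t+p_t$ over $t$ and take $L^2$ norms. By (9) and Lemma A.2,

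$$
\|\bar x_T-\bar y_T\|_{L^2}\le\Big\|\sum_t\|w_t\|\Big\|_{L^2}+\big(\sqrt{\beta T}+1\big)\tau\sqrt{b_\alpha}\,G.
$$

After inserting (6), the right side is a sum of four terms. Its square is at most four times the sum of their squares, so (4) gives

$$
\mathbb E\|\bar x_T(\mathcal S)-\bar x_T(\mathcal S^{(nm)})\|^2\le\frac{16\eta^2\eta_l^2}{M^2}\left[\frac1{N^2}\Big(\sum_{t,h}a_{t,h}\Big)^2+\frac1N\sum_{t,h}a_{t,h}^2\right]+16b_\alpha\tau^2(\beta T+1)G^2.
$$

Averaging over $(n,m)$ and using (3) proves the first claim. The second follows from $(\sum_{t,h}a_{t,h})^2\le HT\sum_{t,h}a_{t,h}^2$. ∎

### B.3 Proof of Proposition 4.5

Fresh sampling gives $\overline{\mathbb E}f^{(m)}_{t,h}(x^\star_{\mathcal S})=\mathbb EF_{\mathcal S}(x^\star_{\mathcal S})\le F(x^\star)$. By Lemma A.1, each sampled loss $\phi$ satisfies

$$
\|\nabla\phi(x)\|\le\sqrt{2L\phi(x)}\le\sqrt{2L\phi(x^\star_{\mathcal S})}+L\|x-x^\star_{\mathcal S}\|.
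$$

Compression preserves square integrability. Induction along the algorithm therefore shows that all gradients, buffers, and distances to $x^\star_{\mathcal S}$ are square integrable, and the same display gives $G^2\le2L\ell<\infty$.

Expand $\|\hat x_{t+1}-x^\star_{\mathcal S}\|^2$ using (1) and telescope. Since $\|\bar g_t\|_{\rm av}\le G$,

$$
\overline{\mathbb E}\langle g^{(m)}_{t,h},\hat x_t-x^\star_{\mathcal S}\rangle\le\frac{D^2}{2\tau T}+\frac\tau2G^2. \tag{10}
$$

The gradients are evaluated at $x^{(m)}_{t,h}=\hat x_t+p_t+(x^{(m)}_{t,h}-x_t)$. Convexity, (10), Cauchy–Schwarz, and Lemma A.2 give

$$
\begin{aligned}
\ell&\le F(x^\star)+\overline{\mathbb E}\langle g^{(m)}_{t,h},x^{(m)}_{t,h}-x^\star_{\mathcal S}\rangle\\
&\le\mathcal R+\Big[\frac\tau2+\tau\sqrt{b_\alpha}+\eta_l(H-1)\Big]G^2=\mathcal R+\frac\theta{2L}G^2\le\mathcal R+\theta\ell.
\end{aligned} \tag{11}
$$

Thus $\ell\le\mathcal R/(1-\theta)$. Finally, convexity and fresh sampling give $\mathbb EF_{\mathcal S}(\bar x_T)\le\overline{\mathbb E}f^{(m)}_{t,h}(x_t)$. By Lemmas A.1 and A.2,

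$$
\sqrt{\overline{\mathbb E}f^{(m)}_{t,h}(x_t)}\le\sqrt\ell+\sqrt{L/2}\,\eta_l(H-1)G\le(1+\lambda)\sqrt\ell.\qquad∎
$$

### B.4 Proof of Theorem 4.6

Since $\beta\le\theta<1$, Theorem 4.3 applies. Let $U=\sqrt{\mathbb EF(\bar x_T)}$ and $W=\sqrt{\mathbb EF_{\mathcal S}(\bar x_T)}$. Lemma 3.3 and Proposition 4.5 give

$$
|U-W|\le\sqrt{L/2}\cdot\frac{4\kappa G}L\le4\kappa\sqrt\ell,\qquad W\le(1+\lambda)\sqrt\ell,\qquad\ell\le\frac{\mathcal R}{1-\theta}.
$$

The claims follow from $|U^2-W^2|\le|U-W|\,(2W+|U-W|)$ and $U\le W+|U-W|$. ∎

### B.5 Proofs of Corollaries 4.7 and 4.8

Both schedules have $\eta_l\le2/L$ and $\beta=q/\sqrt T$, where $q=Lc$ for a single node. Therefore

$$
\kappa^2=q^2T\left[\frac1{(MN)^2}+\frac1{M^2NHT}+\frac{b_\alpha}{T^{3/2}}\Big(q+\frac1{\sqrt T}\Big)\right]. \tag{12}
$$

**Single node.** Here $\lambda=0$. The condition on $c$ implies

$$
q\le\tfrac14,\qquad b_\alpha q^2\le\tfrac18,\qquad\theta=\frac{q(1+2\sqrt{b_\alpha})}{\sqrt T}\le\frac1{\sqrt{2T}}.
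$$

If $T=1$, the output $x_0$ is independent of the data and the gap is zero. If $2\le T\le N^2$, then $\theta\le1/2$ and

$$
\kappa^2=q^2\Big(\frac T{N^2}+\frac1N\Big)+b_\alpha q^2\Big(\frac q{\sqrt T}+\frac1T\Big)\le\frac18+\frac18.
$$

Theorem 4.6 gives $|\epsilon_{\rm gen}|\le16\kappa(1+2\kappa)\mathcal R\le32\kappa\mathcal R$. By (12), this is Corollary 4.7.

**DiLoCo-EF.** The stepsize conditions give $\lambda\le1/8$ and $\theta\le1/16+1/4<1/2$. Theorem 4.6 yields

$$
|\epsilon_{\rm gen}|\le32\sqrt T\,\mathcal R\left(\frac\kappa{\sqrt T}+\frac{\kappa^2}{\sqrt T}\right).
$$

Insert (12), and bound the square root in $\kappa$ by the sum of the square roots of its three terms. This gives the six terms of Corollary 4.8. ∎

### B.6 Proof of Corollary 4.10

By the definitions of $\kappa$ and $Q$,

$$
\kappa^2=(\beta T)^2\left[\frac1{(MN)^2}+\frac1{M^2NHT}+\frac{b_\alpha}{T^2}\right]+(\beta T)^3\frac{b_\alpha}{T^2}\le s^2+s^3,
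$$

because the bracket is at most $\big(\frac1{MN}+\frac{1+\sqrt{b_\alpha}}T\big)^2\le Q^2$ and $b_\alpha/T^2\le Q^3$. Since $\lambda\le\theta/2\le1/4$, the second bound in Theorem 4.6 proves the general claim. It remains to check $\theta\le1/2$ and bound $s$ in each case.

In case 1, $\theta\le2\beta(1+\sqrt{b_\alpha})\le1/2$. Also $s\le3/4$, using $b_\alpha^{1/3}\le1+\sqrt{b_\alpha}$ and $\sqrt T\le N$.

In case 2, Appendix B.5 gives $\theta\le1/2$. We have $\tau T=c_l\sqrt{MHT}$ and

$$
s=Lc_l\left[(1+\sqrt{b_\alpha})\sqrt{\frac{MH}T}+\Big(\frac{b_\alpha^2(MH)^3}T\Big)^{1/6}+\sqrt{\frac{HT}{MN^2}}\right]=O(1).
$$

In case 3, $s=1/8$. Since $\beta(1+\sqrt{b_\alpha})\le s$ and $\lambda\le1/8$, we get $\theta\le2s+2\lambda\le1/2$. ∎
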